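# A Short Proof of the Linear Time Approximation Scheme for Maximum Quartet Consistency on Sampled Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Assembling four-taxon trees (quartets) into one phylogenetic tree is NP-hard, even when some tree agrees with all of them. Snir and Yuster showed that the problem has a linear time randomized approximation scheme if the input is an error-free uniform sample of $\Omega(n^2\log n)$ quartets of an unknown tree on $n$ taxa.

We give a short, self-contained proof of their theorem. The algorithm picks the taxon that occurs least often in the sample, discards every quartet that does not contain it, and satisfies the remaining ones by the classical procedure for rooted triplets. On an error-free uniform sample of $m$ quartets, this takes $O(m+n^2)$ time and violates at most $n^2\ln n$ of them in expectation. Thus $m\ge \epsilon^{-1}n^2\ln n$ quartets suffice for an expected ratio of $1-\epsilon$. The algorithm is deterministic and does not depend on $\epsilon$.

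**keywords:** phylogenetic reconstruction, quartets, rooted triplets, approximation scheme.

## 1 Introduction

A common way to infer a large evolutionary tree is to infer many small trees and then combine them. The difficulty of the second step depends on whether the small trees are rooted. For rooted trees on three taxa (*triplets*), the algorithm of Aho, Sagiv, Szymanski and Ullman [1] finds, in polynomial time, a tree that agrees with all of them whenever there is one. For unrooted trees on four taxa (*quartets*), Steel [11] proved that the same task is NP-hard. The problem of satisfying as many input quartets as possible is called *maximum quartet consistency* (MQC). A random tree satisfies a third of them on average.

Much better ratios are possible for special inputs. Jiang, Kearney and Li [9] gave an approximation scheme for inputs that have a quartet on every four taxa. Snir and Yuster [10] considered inputs of $m$ quartets sampled uniformly from an unknown tree on $n$ taxa. They proved that if $m\ge C(\epsilon)n^2\log n$, then a randomized $O(m)$ time algorithm satisfies an expected $(1-\epsilon)m$ of them. Their algorithm enumerates constant size skeletons of the tree, guesses how many leaves hang from each part, and recovers these leaves by statistical tests. Recently, Arvanitakis, Chatziafratis, Luo and Makarychev [2] reduced the sample size to $O(n)$ for fixed $\epsilon$, even under random noise. They also guess a skeleton, and they recover its parts by semidefinite programming, in polynomial time.

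In this paper we prove the theorem of Snir and Yuster without skeletons, guesses or statistical tests. We reduce the problem to the rooted case by ignoring all but a small fraction of the input.

The tools are classical. Steel [11] observed that unrooted trees sharing a leaf can be treated as rooted trees, so that the algorithm of [1] applies. Our probabilistic step is the Occam's razor argument of Blumer, Ehrenfeucht, Haussler and Warmuth [5]; for rooted triplets, Avdiukhin et al. [3] note the bound obtained by such counting and sharpen it. We connect the two by five-taxon inference rules of the kind studied by Bandelt and Dress [4]. Restricting attention to a fixed taxon has also been used for testing complete quartet sets, by Chang, Lin and Rossmanith [6]. Our contribution is to notice that these tools together give the theorem of [10]. Everything we use is proved below.

### 1.1 Preliminaries

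Let $L$ be a set of $n\ge4$ taxa. A *tree on $L$* is an unrooted tree whose leaf set is $L$ and whose other vertices have degree 3. It *satisfies* the quartet $ab|cd$ if one of its edges separates $\{a,b\}$ from $\{c,d\}$, and it *violates* the quartet otherwise. The set $\mathcal Q(T)$ of quartets satisfied by $T$ has exactly one member on every four taxa.

There are at most $n^{n-2}$ trees on $L$. Indeed, inserting the leaves one at a time, with $2k-3$ edges to choose from when $k$ leaves are present, gives $1\cdot3\cdots(2n-5)$ trees. This is a product of $n-2$ numbers whose average is $n-2$.

As in [10], a *uniform sample* from $\mathcal Q(T)$ is a list $\mathcal Q=(q_1,\dots,q_m)$ of independent, uniformly chosen elements of $\mathcal Q(T)$. Its elements are counted with multiplicity. The algorithm receives $L$ and $\mathcal Q$, but not $T$.

**Theorem 1.1.** *There is a deterministic $O(m+n^2)$ time algorithm with the following property. Given a uniform sample $\mathcal Q$ of $m$ quartets from $\mathcal Q(T)$, where $T$ is any tree on $L$, it constructs a tree $T^*$ on $L$ that violates at most $n^2\ln n$ elements of $\mathcal Q$ in expectation. The same bound holds with probability at least $1-1/n$.*

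*In particular, if $0<\epsilon<1$ and $m\ge\epsilon^{-1}n^2\ln n$, then the running time is $O(m)$ and the expected number of satisfied elements of $\mathcal Q$ is at least $(1-\epsilon)m$.*

The last sentence is the main theorem of [10], with $C(\epsilon)=1/\epsilon$. In the original proof, $C(\epsilon)$ has order $\epsilon^{-4}$ and the running time carries a factor of $(1/\epsilon)^{O(1/\epsilon)}$. Here the time bound holds in the worst case, with an absolute constant.

The idea is as follows. If a tree violates some quartets of $T$, then every taxon occurs in at least a $1/n$ fraction of them. So the probability that a given tree violates $t$ sampled quartets, none of which contains a given taxon, is at most $e^{-t/n}$. For $t=n^2\ln n$ this is small enough to take a union bound over all trees and taxa. It therefore suffices to satisfy the sampled quartets that contain one taxon.

Section 2 proves two lemmas on quartets with a common taxon. Section 3 gives the algorithm and completes the proof. Section 4, which is not needed for Theorem 1.1, discusses noise and the logarithmic factor.

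## 2 Quartets with a common taxon

Fix $r\in L$, and regard every tree on $L$ as rooted at the leaf $r$. Write $lca$ for the lowest common ancestor. For distinct $a,b,c\in L\setminus\{r\}$,

$$\text{a tree satisfies } ab|cr \iff c \text{ is not a descendant of } lca(a,b). \tag{1}$$

Indeed, the edges separating $\{a,b\}$ from $r$ are those on the path from $lca(a,b)$ to $r$, and $c$ lies below all of them exactly when it descends from $lca(a,b)$.

### 2.1 Satisfying them all

The first lemma is due to Aho et al. [1], in the unrooted form noted by Steel [11].

**Lemma 2.1.** *Given a list $\mathcal R$ of quartets from $\mathcal Q(T)$, all containing $r$, a tree on $L$ satisfying all of them can be constructed in $O(n(n+|\mathcal R|))$ time.*

*Proof.* For nonempty $S\subseteq L\setminus\{r\}$, let $G(S)$ be the graph on $S$ with an edge $ab$ for each $ab|cr\in\mathcal R$ such that $a,b,c\in S$. If $|S|\ge2$, then $G(S)$ is disconnected. To see this, let $v$ be the lowest common ancestor of $S$ in $T$. Its two children divide $S$ into two nonempty parts. If $a$ and $b$ lie in different parts, then $lca(a,b)=v$ is an ancestor of every $c\in S$, so by (1) there is no edge $ab$.

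Fix an order of $L$. The following procedure returns a rooted binary tree with leaf set $S$.

> BUILD$(S)$. If $|S|=1$, return a single leaf. Otherwise, let $A$ be the component of $G(S)$ containing the first taxon of $S$. Return a new root whose two subtrees are BUILD$(A)$ and BUILD$(S\setminus A)$.

Run BUILD$(L\setminus\{r\})$ and join $r$ to the root. This gives a tree on $L$. For $ab|cr\in\mathcal R$, consider the deepest call whose set $S$ contains $a$, $b$ and $c$. Since $ab$ is an edge of $G(S)$, this call sends $a$ and $b$ to the same subtree, and hence sends $c$ to the other. The edge above the subtree containing $a$ and $b$ separates them from $c$ and $r$, as required.

There are $2n-3$ calls. Each takes $O(n+|\mathcal R|)$ time to mark $S$, scan $\mathcal R$ and search $G(S)$. $\square$

### 2.2 Their share of the violations

**Lemma 2.2.** *Let $T$ and $T'$ be trees on $L$, and let $\mathcal D=\mathcal Q(T)\setminus\mathcal Q(T')$. Then at least $|\mathcal D|/n$ elements of $\mathcal D$ contain $r$.*

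*Proof.* Let $\mathcal D_r$ be the set of elements of $\mathcal D$ that contain $r$, and take $ab|cd\in\mathcal D\setminus\mathcal D_r$. Some edge of $T$ separates $\{a,b\}$ from $\{c,d\}$, and by symmetry we may assume that $r$ is on the side of $c$ and $d$. Then $T$ satisfies $ab|cr$ and $ab|dr$.

Suppose that $T'$ also satisfies both. By (1), neither $c$ nor $d$ descends from $lca(a,b)$ in $T'$. The edge above this vertex then shows that $T'$ satisfies $ab|cd$, a contradiction. So at least one of $ab|cr$ and $ab|dr$ is in $\mathcal D_r$.

Thus the four taxa of any element of $\mathcal D\setminus\mathcal D_r$ arise from those of an element of $\mathcal D_r$ by replacing $r$ with one of $n-4$ other taxa. An element of $\mathcal Q(T)$ is determined by its taxa, so $|\mathcal D|\le(n-3)|\mathcal D_r|$. $\square$

## 3 Proof of the main result

### 3.1 The algorithm

1. Find a taxon $r$ that occurs in the fewest elements of $\mathcal Q$, and let $\mathcal R$ be the list of these elements.
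2. Return the tree $T^*$ that Lemma 2.1 constructs for $\mathcal R$.

Step 1 takes $O(m+n)$ time. Each quartet has four taxa, so $|\mathcal R|\le4m/n$. Step 2 therefore takes $O(n(n+4m/n))=O(m+n^2)$ time.

### 3.2 Analysis

Let $X$ be the number of elements of $\mathcal Q$ violated by $T^*$.

**Lemma 3.1.** *For every real $t\ge0$ we have $\Pr[X>t]\le n^{n-1}e^{-t/n}$.*

*Proof.* For a tree $T'$ on $L$ and a taxon $s$, call the pair $(T',s)$ *bad* if $T'$ violates more than $t$ elements of $\mathcal Q$ and none of them contains $s$. If $X>t$, then $(T^*,r)$ is bad. There are at most $n^{n-1}$ pairs, so it suffices to show that each fixed pair is bad with probability at most $e^{-t/n}$.

Fix $(T',s)$, put $\mathcal D=\mathcal Q(T)\setminus\mathcal Q(T')$, and condition on the set $I=\{i : q_i\in\mathcal D\}$. If $|I|\le t$, the pair is not bad, so assume that $|I|>t$. Given $I$, the quartets $q_i$ with $i\in I$ are independent and uniform in $\mathcal D$. By Lemma 2.2, applied to the taxon $s$, each of them contains $s$ with probability at least $1/n$. The probability that none does is at most $(1-1/n)^{|I|}\le e^{-t/n}$. $\square$

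Taking $t=n^2\ln n$ gives $\Pr[X>n^2\ln n]\le1/n$. For the expectation, put $t_0=n(n-1)\ln n$, so that the bound in Lemma 3.1 equals $e^{-(t-t_0)/n}$. Then

$$\mathbb E[X]=\int_0^\infty\Pr[X>t]\,dt\le t_0+\int_{t_0}^\infty e^{-(t-t_0)/n}\,dt=t_0+n\le n^2\ln n .$$

This proves Theorem 1.1. $\square$

## 4 Discussion

Theorem 1.1, like the main theorem of [10], concerns error-free samples. Snir and Yuster remark that their method also tolerates a fraction of erroneous quartets of order $\epsilon^2$. Our argument does not give this extension, because Lemma 2.1 needs consistent input. Nor does it reach the linear sample size of [2].

On the other hand, the logarithm can be removed if one accepts a bound on the expected running time. We replace the union bound by a standard leave-one-out argument, as in the sampling lemma of Gärtner and Welzl [7]. It rests on the fact that few quartets determine the output of BUILD. See Hellmuth and Seemann [8] for related results on representative sets of triplets.

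**Proposition 4.1.** *Let $\mathcal Q$ be a uniform sample of $m$ quartets from $\mathcal Q(T)$, and run the algorithm with a taxon $r$ fixed in advance. The expected running time is $O(m+n^2)$, and the expected number of violated elements of $\mathcal Q$ is at most $n^2$.*

*Proof.* The time bound follows from $\mathbb E|\mathcal R|=4m/n$.

We claim that for each call BUILD$(S)$ there is a sublist $\mathcal F_S$ of $\mathcal R$ with two properties. Its elements correspond one-to-one to the edges of a forest in $G(S)$, and the call returns the same tree if $\mathcal R$ is replaced by any sublist containing $\mathcal F_S$.

For $|S|=1$, take the empty list. Otherwise, extend the forest of $\mathcal F_A$ to a spanning tree of the component $A$ of $G(S)$, using one quartet for each new edge, and add $\mathcal F_{S\setminus A}$. As long as these quartets are kept, $A$ remains a component, and by induction both recursive calls return the same trees. This proves the claim.

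Let $T_i$ be the output when $q_i$ is left out of the sample. A forest on $L\setminus\{r\}$ has fewer than $n$ edges, so $T_i\ne T^*$ for fewer than $n$ indices $i$. Moreover,

$$
\begin{aligned}
\Pr[T^*\text{ violates }q_i]&\le\Pr[T_i\text{ violates }q_i]\\
&\le n\Pr[T_i\text{ violates }q_i\text{ and }q_i\text{ contains }r]\\
&\le n\Pr[T_i\ne T^*].
\end{aligned}
$$

For the first inequality, if $T^*$ violates $q_i$, then $q_i$ does not contain $r$, so $T_i=T^*$. The second follows from Lemma 2.2, since $q_i$ is independent of $T_i$. The third holds because $T^*$ satisfies every sampled quartet containing $r$. Summing over $i$ gives the bound $n^2$. $\square$

Consequently, for $0<\epsilon<1$, an error-free uniform sample of $m\ge n^2/\epsilon$ quartets already gives an expected ratio of $1-\epsilon$ in expected linear time.
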